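\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\codim}{codim}
\newcommand{\Hilb}{\mathbb H}
\newcommand{\del}{\partial}
\newcommand{\halfSp}{\mathcal H}
\newcommand{\aMin}[1]{\argmin\nolimits_{#1} f}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{example}[equation]{Example}

\title{A Short Correctness Proof for the\\ Parallel Linear-Constraint Active Set Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

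\begin{document}

\maketitle

\begin{abstract}
Neimand and Sab\u{a}u minimize a convex function over a polyhedron in a Hilbert space by calling a black-box minimizer on selected affine spaces. We give a short proof that their algorithm returns the entire set of optimal points. The main step is a single minimization over a polytope, spanned by one arbitrary point and finitely many points that the algorithm has already stored. The objective need not be continuous or strictly convex, and the polyhedron may be empty, unbounded, or degenerate. We assume only that the black box finds a minimizer whenever it is called. The original theorem does not state this condition, and we show that it is false without it.
\end{abstract}

\noindent[MSC Classification] 90C25, 49M37

\section{Introduction}

Replacing inequality constraints by well-chosen equality constraints is a classical approach to convex minimization. Theil and van de Panne \cite{TvdP} used it for quadratic programs. They start at the unconstrained optimum, impose violated constraints as equalities, and recognize the solution by examining what happens when one equality is released. Boot \cite{Boot} derived their rules from the Kuhn--Tucker conditions and treated degeneracy. In Hilbert spaces, Rutkowski \cite{Rutkowski} gave closed-form expressions for the projection onto a polyhedron.

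Neimand and Sab\u{a}u \cite{NS} developed a parallel method of this kind for a general convex function $f$ and a polyhedron $P$ in a Hilbert space. It visits the intersections of the bounding hyperplanes of $P$ in order of codimension. At each one it either reuses an earlier answer or calls a black box that minimizes $f$ over an affine space. Their main theorem \cite[Theorem 3.19]{NS} says that the output is $\aMin P$.

Their proof, the only one we know in this generality, passes through twelve auxiliary statements. It is built on the \emph{min space}, the intersection of the bounding hyperplanes that contain all of $\aMin P$, which it studies near a relative interior point of $\aMin P$. Two difficulties arise along that route. First, such a point need not exist in infinite dimensions. If $f$ is the distance to the nonnegative cone of $\ell^2$ and $P=\{\mathbf x\mid x_1\ge0\}$, then $\aMin P$ is that cone, whose affine hull is $\ell^2$ and whose interior is empty. Second, the proof of \cite[Proposition 3.11]{NS} takes the min space of a cone on which $f$ is not known to have a minimizer.

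The second difficulty affects the statement as well as the proof. If the black box is allowed to answer with the empty set, the algorithm can return a wrong point even for a quadratic function on a triangle (Example \ref{ex:counter}). We therefore read the theorem with a black box that succeeds on the calls actually made. We assume nothing about minimizers on the other affine spaces, on the cones, or on $P$.

Several of our ingredients are familiar. The algorithm and its invariant come from \cite{NS}, and Lemma \ref{lem:superspace} isolates a step in the proof of \cite[Proposition 3.11]{NS}. Lemmas \ref{lem:restrict} and \ref{lem:inactive} are standard; the first is also used in \cite{NS} and is akin to the locality axiom for LP-type problems and violator spaces \cite{SW,GMRS}. Minimizing over the convex hull of previously computed points is the idea behind the algorithms of Wolfe \cite{Wolfe} and von Hohenbalken \cite{vH}. Here it serves only as a proof device.

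\textit{Contributions of the Paper:} We prove the theorem from three lemmas of a few lines each and one proposition. The new step is the proof of Proposition \ref{prop:cone}, where one compactness argument both locates the minimizers on a cone and shows that a successful black-box call supplies them. Min spaces and relative interiors are no longer needed, and we use no multipliers, subgradients, or separation theorems. Apart from the extreme value theorem, the only outside fact used is that a real-valued convex function on a finite-dimensional vector space is continuous \cite[Corollary 10.1.1]{Rockafellar}. We do not revisit the operation counts or the non-convex variant in \cite{NS}.

Section \ref{sec:algo} recalls the algorithm and runs it on two examples. Section \ref{sec:proofs} contains the whole proof. Section \ref{sec:unattained}, which the proof does not use, discusses what remains true when a black-box call fails.

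\section{The Algorithm}
\label{sec:algo}

\subsection{Definitions}

We follow the notation of \cite{NS}. Throughout, $\Hilb$ is a real Hilbert space of dimension $n\le\infty$ and $f:\Hilb\to\mathbb R$ is convex. For $S\subseteq\Hilb$, the possibly empty set of minimizers of $f$ on $S$ is $\aMin S$. The intersection of an empty family of sets is $\Hilb$.

\begin{definition}
Let $\halfSp_P$ be a family of $r<\infty$ half-spaces $H=\{\mathbf x\mid\langle\mathbf x,\mathbf n_H\rangle\le b_H\}$ with $\mathbf n_H\neq0$, and let $P=\bigcap\halfSp_P$. The boundaries $\del H$ are the \textbf{hyperplanes of} $P$. The nonempty intersections of families of these hyperplanes are the \textbf{affine spaces of} $P$. They form a finite set $\mathcal A_P$, which includes $\Hilb$.
\end{definition}

\begin{definition}
For $A\in\mathcal A_P$, put $\halfSp_A=\{H\in\halfSp_P\mid A\subseteq\del H\}$. The \textbf{$P$-cone} of $A$ is $P_A=\bigcap\halfSp_A$.
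\end{definition}

\begin{definition}
A space $B\in\mathcal A_P$ is an \textbf{immediate superspace} of $A\in\mathcal A_P$ if $B\ne A$ and $A=B\cap\del H$ for some $H\in\halfSp_P$. We write $\mathcal B_A$ for the set of these $B$.
\end{definition}

By definition, $P_A$ contains both $A$ and $P$, and $A\subseteq B$ implies $P_A\subseteq P_B$. Each $A\in\mathcal A_P$ has codimension at most $\min(n,r)$, and each $B\in\mathcal B_A$ has codimension $\codim(A)-1$.

\begin{definition}
A \textbf{call} of the black box on $A\in\mathcal A_P$ returns the set $\aMin A$. The call \textbf{succeeds} if this set is nonempty.
\end{definition}

\subsection{A Closed Form Expression}

The method evaluates the recursion
\begin{equation}
\label{eq:recursion}
\aMin{P_A}=
\begin{cases}
P_A\cap\aMin{P_B} & \text{if $B\in\mathcal B_A$ makes this set nonempty,}\\
\aMin A & \text{if there is no such $B$.}
\end{cases}
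\end{equation}
It stops at a space $A$ that falls under the second case and for which $\aMin A$ meets $P$, and it concludes that
\begin{equation}
\label{eq:closed}
\aMin P=P\cap\aMin A.
\end{equation}
Corollary \ref{cor:closed} justifies both formulas when $f$ attains its minimum on the affine spaces of $P$.

\subsection{The Algorithm}

Algorithm \ref{algo} stores a set $m_A$ for each space it visits. Taking the first branch, which avoids the black box, is called a \emph{fast fail}. If several $B$ qualify, or several spaces in one round are ready to return, any of them may be chosen.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{The half-spaces $\halfSp_P$ and a black box for $f$}
\For{$i\gets0$ \KwTo $\min(n,r)$}{
  \ForEach{$A\in\mathcal A_P$ \textup{with} $\codim(A)=i$\textup{, in parallel,}}{
    \eIf{$m_B\cap P_A\ne\emptyset$ \textup{for some} $B\in\mathcal B_A$}{
      $m_A\gets m_B\cap P_A$\;
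    }{
      $m_A\gets\aMin A$, by a call of the black box\;
      \lIf{$m_A\cap P\ne\emptyset$}{\Return $m_A\cap P$}
    }
  }
}
\Return $\emptyset$\;
\caption{The method of Neimand and Sab\u{a}u \cite{NS}.}
\label{algo}
\end{algorithm}

\subsection{Examples Running the Algorithm}

Both examples use the triangle $P=\{(x,y)\in\mathbb R^2\mid x\le0,\ y\le x+1,\ -y\le x+1\}$.

\begin{example}
Let $f(x,y)=(x+2)^2+y^2$. Round $0$ stores the infeasible point $(-2,0)$. In round $1$ the line $x=0$ fast fails, and the calls on the two slanted lines give the infeasible points $(-\frac32,\pm\frac12)$. In round $2$ the vertices $(0,\pm1)$ fast fail, since each of their cones contains one of these points. The cone at $(-1,0)$ contains neither. The black box is called there, and the correct answer $\{(-1,0)\}$ is returned.
\end{example}

\begin{example}
\label{ex:counter}
Let $f(x,y)=x+y^2$, whose only minimizer on $P$ is again $(-1,0)$. The first call fails, so $m_\Hilb=\emptyset$ and round $1$ calls the black box on all three lines. The slanted lines again give the infeasible points $(-\frac32,\pm\frac12)$, while $x=0$ gives the feasible point $(0,0)$. Every run therefore returns the wrong answer $\{(0,0)\}$.
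\end{example}

\section{Polyhedral Proofs}
\label{sec:proofs}

\subsection{Preliminary Proofs}

\begin{lemma}
\label{lem:restrict}
If $S\subseteq T$ and $\aMin T$ meets $S$, then $\aMin S=S\cap\aMin T$.
\end{lemma}

\begin{proof}
A point of $S\cap\aMin T$ shows that $f$ has the same minimum value on $S$ and on $T$.
\end{proof}

\begin{lemma}
\label{lem:inactive}
Let $K$ be convex, let $\mathcal G\subseteq\halfSp_P$, and let $\mathbf y$ minimize $f$ on $K\cap\bigcap\mathcal G$. If $\mathbf z\in K$ lies in every $H\in\mathcal G$ with $\mathbf y\in\del H$, then $f(\mathbf y)\le f(\mathbf z)$.
\end{lemma}

\begin{proof}
The finitely many other inequalities of $\mathcal G$ are strict at $\mathbf y$. So for small $t\in(0,1)$, the point $(1-t)\mathbf y+t\mathbf z$ lies in $K\cap\bigcap\mathcal G$. Minimality and convexity give $f(\mathbf y)\le(1-t)f(\mathbf y)+tf(\mathbf z)$.
\end{proof}

\begin{lemma}
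\label{lem:superspace}
If $A\in\mathcal A_P$ and $\mathbf y\notin A$, then some $B\in\mathcal B_A$ lies in every hyperplane of $P$ that contains both $A$ and $\mathbf y$.
\end{lemma}

\begin{proof}
These hyperplanes intersect in a space $C\in\mathcal A_P$ with $C\supsetneq A$. Choose an inclusion-minimal $B\in\mathcal A_P$ with $A\subsetneq B\subseteq C$. Some hyperplane $\del H$ of $P$ contains $A$ but not $B$, because $A$ is an intersection of hyperplanes of $P$. By minimality, $B\cap\del H=A$.
\end{proof}

\subsection{The Necessary Criteria}

In \cite{NS}, the equality $\aMin{P_A}=\aMin A$ is called the Necessary Criteria. We derive it directly from the absence of a fast fail.

\begin{proposition}
\label{prop:cone}
Let $A\in\mathcal A_P$. Suppose that for every $B\in\mathcal B_A$ the set $\aMin{P_B}$ is nonempty and disjoint from $P_A$. Then $\aMin{P_A}=\aMin A$.
\end{proposition}

\begin{proof}
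Since $A\subseteq P_A$, it suffices to find, for each $\mathbf x\in P_A\setminus A$, a point $\mathbf y\in A$ with $f(\mathbf y)<f(\mathbf x)$.

Pick $\mathbf z_B\in\aMin{P_B}$ for each $B\in\mathcal B_A$, and let $K$ be the convex hull of $\mathbf x$ and these finitely many points. The set $K\cap P_A$ is compact and contains $\mathbf x$, and $f$ is continuous on the finite-dimensional span of $K$. So $f$ attains its minimum on $K\cap P_A$.

We claim that every minimizer $\mathbf y$ on $K\cap P_A$ lies in $A$. If $\mathbf y\notin A$, take $B$ from Lemma \ref{lem:superspace}. Every $H\in\halfSp_A$ with $\mathbf y\in\del H$ then belongs to $\halfSp_B$, and so contains $\mathbf z_B$. Lemma \ref{lem:inactive}, with $\mathcal G=\halfSp_A$, gives $f(\mathbf y)\le f(\mathbf z_B)$. As $\mathbf y\in P_A\subseteq P_B$, this puts $\mathbf y$ in $P_A\cap\aMin{P_B}$, which is empty. The claim follows.

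In particular $\mathbf x$ is not a minimizer on $K\cap P_A$, so any minimizer $\mathbf y$ has $\mathbf y\in A$ and $f(\mathbf y)<f(\mathbf x)$.
\end{proof}

\subsection{Functional Correctness}

\begin{theorem}
\label{thm:main}
Let $f:\Hilb\to\mathbb R$ be convex and let $P$ be any polyhedron. Every run of Algorithm \ref{algo} whose black-box calls succeed returns $\aMin P$.
\end{theorem}

\begin{proof}
We first show, by induction on $\codim(A)$, that each stored set satisfies
\begin{equation}
\label{eq:invariant}
m_A=\aMin{P_A}\ne\emptyset.
\end{equation}
The sets $m_B$ with $B\in\mathcal B_A$ were stored in the previous round, so they satisfy \eqref{eq:invariant}; for $A=\Hilb$ there are none. After a fast fail, \eqref{eq:invariant} follows from Lemma \ref{lem:restrict} applied to $P_A\subseteq P_B$. Otherwise Proposition \ref{prop:cone} gives $m_A=\aMin A=\aMin{P_A}$, and this set is nonempty because the call succeeds.

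If the algorithm returns a nonempty set $m_A\cap P$, that set equals $\aMin P$ by \eqref{eq:invariant} and Lemma \ref{lem:restrict} applied to $P\subseteq P_A$.

If it returns $\emptyset$, then every space was visited and no black-box answer met $P$. Each $m_A$ is a subset of some black-box answer, so no $m_A$ meets $P$. Suppose there were a point $\mathbf y\in\aMin P$, and let $A$ be the intersection of the hyperplanes of $P$ through $\mathbf y$. Lemma \ref{lem:inactive}, with $K=\Hilb$ and $\mathcal G=\halfSp_P$, gives $\mathbf y\in\aMin{P_A}=m_A$, a contradiction. Hence $\aMin P=\emptyset$.
\end{proof}

\begin{corollary}
\label{cor:closed}
Suppose $f$ attains its minimum on every affine space of $P$. Then \eqref{eq:recursion} holds for every $A\in\mathcal A_P$. Equation \eqref{eq:closed} holds whenever $A$ falls under the second case of \eqref{eq:recursion} and $\aMin A$ meets $P$. Such an $A$ exists if $\aMin P\neq\emptyset$.
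\end{corollary}

\begin{proof}
With the early return removed, the induction above proves \eqref{eq:invariant} for all $A$, whichever $B$ are chosen. This gives \eqref{eq:recursion}, and Lemma \ref{lem:restrict} then gives \eqref{eq:closed}. If $\aMin P\ne\emptyset$, the unmodified algorithm stops at a suitable $A$ by Theorem \ref{thm:main}.
\end{proof}

\section{Unattained Minima}
\label{sec:unattained}

Example \ref{ex:counter} shows that the hypothesis of Theorem \ref{thm:main} cannot be dropped. A different use of the black box would not remove the need for a hypothesis either.

\begin{example}
Let $P=[-1,0]\subseteq\mathbb R$. The strictly convex functions $e^x$ and $e^{-x}$ produce identical black-box answers: $\emptyset$ on $\mathbb R$, and $\{a\}$ on each one-point space $\{a\}$. Their minimizers on $P$ differ. So no method that sees $f$ only through the black box is correct for every convex $f$.
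\end{example}

An empty output, on the other hand, can always be trusted.

\begin{proposition}
Let $f$ be any convex function, and allow calls to fail. If $P=\emptyset$, then Algorithm \ref{algo} returns $\emptyset$. If it returns $\emptyset$, then $\aMin P=\emptyset$.
\end{proposition}

\begin{proof}
The first assertion holds because the output is a subset of $P$. For the second, suppose the algorithm returns $\emptyset$ although $\mathbf y\in\aMin P$. Let $A$ be the intersection of the hyperplanes of $P$ through $\mathbf y$, so that $\mathbf y\in\aMin{P_A}$ by Lemma \ref{lem:inactive}.

If the black box was called on $A$, its answer contains $\mathbf y$, since $\mathbf y\in A\subseteq P_A$. Otherwise $m_A$ contains a point $\mathbf z\in P_A$. Following the fast fails back, we have $\mathbf z\in\aMin C$ for some $C\supseteq A$ on which the black box was called. Since $\mathbf y\in C$ and $f(\mathbf y)\le f(\mathbf z)$, that answer contains $\mathbf y$ too. In both cases a black-box answer meets $P$, so the algorithm would have returned a nonempty set.
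\end{proof}

\section{Conclusion}

The correctness of the Neimand--Sab\u{a}u method rests on one fact: if the minimizers on the cones of the immediate superspaces of $A$ exist and all lie outside $P_A$, then every point of $P_A\setminus A$ is worse than some point of $A$. This can be checked inside a finite-dimensional polytope, so one argument covers infinite dimensions, degenerate constraints, and non-unique minimizers. Its only requirement, that the black-box calls succeed, can be verified during the run.

\begin{thebibliography}{9}

\bibitem{Boot}
J.~C.~G. Boot.
Notes on quadratic programming: The Kuhn--Tucker and Theil--van de Panne conditions, degeneracy, and equality constraints.
\emph{Management Science}, 8(1):85--98, 1961.

\bibitem{GMRS}
B.~G\"artner, J.~Matou\v{s}ek, L.~R\"ust, and P.~\v{S}kovro\v{n}.
Violator spaces: Structure and algorithms.
arXiv:cs/0606087, 2006.

\bibitem{vH}
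B.~von Hohenbalken.
Simplicial decomposition in nonlinear programming algorithms.
\emph{Mathematical Programming}, 13:49--68, 1977.

\bibitem{NS}
E.~D. Neimand and \c{S}.~Sab\u{a}u.
A parallel linear-constraint active set method.
arXiv:2109.07565, first posted 2021. Statement numbers refer to the version with this title.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{Rutkowski}
K.~E. Rutkowski.
Closed-form expressions for projectors onto polyhedral sets in Hilbert spaces.
arXiv:1607.00102, 2016.

\bibitem{SW}
M.~Sharir and E.~Welzl.
A combinatorial bound for linear programming and related problems.
In \emph{STACS 92}, Lecture Notes in Computer Science 577, pages 569--579. Springer, 1992.

\bibitem{TvdP}
H.~Theil and C.~van de Panne.
Quadratic programming as an extension of classical quadratic maximization.
\emph{Management Science}, 7(1):1--20, 1960.

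\bibitem{Wolfe}
P.~Wolfe.
Finding the nearest point in a polytope.
\emph{Mathematical Programming}, 11:128--149, 1976.

\end{thebibliography}

\end{document}
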